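# The fourth root of the dimension: optimal rates for differentially private linear classification in general geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

With Euclidean bounds on features and weights, linear classifiers can be learned under differential privacy at a rate that does not depend on the dimension $d$. For general bounds, the best known guarantee requires about $\sqrt d/\varepsilon$ examples, even when non-private learning is dimension-free. We show that the right worst-case answer is $d^{1/4}/\varepsilon$. Over all geometries in which mirror descent has regret $O(\sqrt T)$, the optimal private excess risk is, up to logarithmic factors,

$$\frac1{\sqrt n}+\min\left\{1,\ \left(\frac{\sqrt d}{n^2\varepsilon^2}\right)^{1/3},\ \frac{\sqrt d}{n\varepsilon}\right\}.$$

The middle term is new. We attain it by whitening the features with an optimal experimental design and then running $O(\log\log n)$ rounds of output perturbation. The lower bound holds for every private algorithm and every form of predictor, so no preprocessing or architecture can avoid it. It also gives a family of linear predictors that is learnable online but not privately. Hence the equivalence of online and private learning fails for regression and for classification with a margin.

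## 1 Introduction

Private training usually adds noise to every coordinate of a gradient, as in DPSGD (Abadi et al., 2016). For general convex losses this costs $\sqrt d/(n\varepsilon)$ in excess risk. Linear models can do better: in Euclidean geometry their private risk has a bound free of $d$ (Jain & Thakurta, 2014; Song et al., 2021; Arora et al., 2022).

Such bounds depend on how the features are represented. Sun et al. (2024) proved that privately centering the features improves on DPSGD, replacing their largest norm by their diameter. Tramèr & Boneh (2021) found experimentally that private learning is very sensitive to the choice of features. One might hope that a good representation always removes the dimension from the private rate, provided that it is absent from the non-private rate. This leads to our question.

> *Given the best preprocessing and the best algorithm, how much of the dimension must a private linear classifier pay for?*

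We determine the answer in the worst case over geometries.

1. We construct a large-margin problem whose online regret is bounded independently of $d$, but for which every private learner needs $\tilde\Omega(d^{1/4}/\varepsilon)$ examples (Section 4).
2. We give an algorithm, based on feature preprocessing, that needs only $\tilde O(d^{1/4}/\varepsilon)$ examples for constant accuracy in every geometry where mirror descent is dimension-free (Section 5).
3. We show that the resulting rate is optimal in $n$, $d$ and $\varepsilon$ simultaneously, up to logarithmic factors (Section 6).

Section 2 fixes the setting, and Section 3 states the results alongside earlier work. The longer proofs are in the appendix.

## 2 Preliminaries

**Linear prediction.** A *geometry* is a publicly known pair $(\mathcal X,\mathcal W)$ of compact subsets of $\mathbb R^d$. The feature set $\mathcal X$ spans $\mathbb R^d$ and the weight set $\mathcal W$ is convex. The loss $\ell(u,y)$ is convex and $1$-Lipschitz in $u\in\mathbb R$, as the hinge and logistic losses are. The learner receives $n$ independent examples $(x,y)$ from a distribution $P$ with $x\in\mathcal X$.

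A predictor $h:\mathcal X\to\mathbb R$ has risk $L(h)=\mathbb E\,\ell(h(x),y)$. We identify a vector $w$ with the predictor $\langle w,\cdot\rangle$. The *excess risk* is $\mathbb E L(h)-\min_{w\in\mathcal W}L(w)$. As in the Euclidean results above, $\mathcal W$ constrains the comparator and not the output.

Write $\|w\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle w,x\rangle|$. We measure non-private difficulty by the usual mirror descent condition.

**Definition 1.** A geometry is *$\Gamma$-regular* if some lower semicontinuous $\Psi:\mathcal W\to[0,\Gamma^2]$ is $1$-strongly convex with respect to $\|\cdot\|_{\mathcal X}$.

Mirror descent then has regret $O(\Gamma\sqrt T)$ and excess risk $O(\Gamma/\sqrt n)$. Up to logarithmic factors, the condition is also necessary for this regret against linear losses (Srebro et al., 2011). Euclidean unit balls have $\Gamma=O(1)$. Weights in the $\ell_1$ or trace-norm ball, with features in the dual ball, have $\Gamma=O(\sqrt{\log d})$.

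**Differential privacy (Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$$
for all events $O$ and all samples $S,S'$ that differ in one example. Throughout, $\varepsilon\le1$ and $\delta\le1/2$.

**Online learning.** The sequential Rademacher complexity of a geometry is
$$\mathfrak R_T=\sup\ \mathbb E\max_{w\in\mathcal W}\sum_{t=1}^T\sigma_t\langle w,x_t\rangle .$$
Here the $\sigma_t$ are independent uniform signs, and the supremum is over strategies that choose $x_t\in\mathcal X$ from $\sigma_1,\dots,\sigma_{t-1}$. The optimal regret is at most $2\mathfrak R_T$ (Rakhlin et al., 2015).

A binary tree whose nodes carry pairs $(x,b)$ is *$\alpha$-shattered* by a class if, for every path $\sigma$, some $f$ in the class has $\sigma_t(f(x_t)-b_t)\ge\alpha/2$ all along that path. The largest depth of such a complete tree is the sequential fat-shattering dimension $\mathrm{sfat}_\alpha$.

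**Notation.** The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $\mathrm{err}_P(h)=\Pr_P[\mathrm{sign}\,h(x)\ne y]$. A distribution is *separable with margin $\gamma$* if some $w\in\mathcal W$ has $y\langle w,x\rangle\ge\gamma$ almost surely.

## 3 Related work and our contribution

**Private optimization in general norms.** The best general guarantee that we know of is the following.

**Lemma 1 (Gopi et al., 2023).** Every $\Gamma$-regular geometry has an $(\varepsilon,\delta)$-DP learner with excess risk
$$O\left(\Gamma\left(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\right)\right).$$

This is vacuous for $n\varepsilon<\sqrt d$. If the output must lie in $\mathcal W$, the $\sqrt d$ is necessary already for $\ell_p$ balls with $1<p<2$ (Asi et al., 2021; Bassily et al., 2021b). Better rates are known in special geometries. The privacy term is $\min\{1/\sqrt{n\varepsilon},\sqrt d/(n\varepsilon)\}$ in the Euclidean case (Arora et al., 2022) and $\tilde O(1/\sqrt{n\varepsilon})$ for $\ell_1$ weights (Bassily et al., 2021a). Our first theorem improves the general bound for $d^{1/4}\ll n\varepsilon\ll d$.

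**Theorem 1.** For every $\Gamma$-regular geometry in $\mathbb R^d$ and every $n\ge3$, there is an $(\varepsilon,\delta)$-DP algorithm that outputs a linear predictor with excess risk
$$O\left(\Gamma(\log\log n)^2\left(\frac1{\sqrt n}+\left(\frac{\sqrt d\,\log(1/\delta)}{n^2\varepsilon^2}\right)^{1/3}\right)\right).$$

The term $\Gamma/\sqrt n$ is needed even without privacy. The next theorem shows that the better of Lemma 1 and Theorem 1 is optimal. It is stated for $\Gamma=1$, and other values follow by scaling.

**Theorem 2.** Let $d\ge C$ and $\delta\le c/(n\log^2d)$. There are a $1$-regular geometry of dimension at most $d$ and a hinge loss such that every $(\varepsilon,\delta)$-DP algorithm, with any form of output predictor, has excess risk at least
$$\frac{c}{\log^5d}\ \min\left\{1,\ \left(\frac{\sqrt d}{n^2\varepsilon^2}\right)^{1/3},\ \frac{\sqrt d}{n\varepsilon}\right\}$$
on some distribution.

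**Online versus private learning.** A class of total binary functions is privately learnable exactly when it is online learnable (Alon et al., 2019; Bun et al., 2020). A sample nearly linear in the Littlestone dimension suffices (Moran & Yan, 2026); see Stemmer & Tsfadia (2026) for lower bounds.

Whether online learnability implies private learnability was left open for real-valued classes (Jung et al., 2020; Golowich, 2021). It was also left open for partial concept classes, which model margin assumptions (Alon et al., 2021). Our construction answers both questions negatively.

**Corollary 1.** There is a class $\mathcal F$ of $[-1,1]$-valued functions with $\mathrm{sfat}_\alpha(\mathcal F)=\tilde O(\alpha^{-2})$ for all $\alpha$ and with the following property. For every $n$ and every $\delta\le c/(n\log^2(2n))$, each $(1,\delta)$-DP learner has expected absolute loss at least $1/3$ on some distribution labeled by a member of $\mathcal F$. There is also a partial concept class of finite Littlestone dimension with the same lower bound on classification error.

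**Origins of the techniques.** The algorithm combines output perturbation (Chaudhuri et al., 2011), iterative localization (Feldman et al., 2020) and the projection mechanism (Nikolov et al., 2013). Gaussian width entered private optimization through Talwar et al. (2014), and Błasiok et al. (2019) apply projections at several scales for query release. We add noise to minimizers rather than to gradients. This matters because algorithms restricted to Gaussian-noised sums need $\Omega(\sqrt d)$ examples even to select among $d$ candidates (Asi et al., 2026).

The lower bound uses a fingerprinting inequality (Bun et al., 2014; Dwork et al., 2015). Its use of hypercontractivity is modeled on lower bounds for one-way communication (Gavinsky et al., 2007).

## 4 A counter-example to dimension-free private learning

**Theorem 3.** Let $\gamma=10^{-6}$. There is a constant $d_*$ such that for every $d\ge d_*$ there are a geometry in $\mathbb R^d$ with $|\langle w,x\rangle|\le1$ and a random distribution $\mathbf P$, always separable with margin $\gamma$, with the following properties.

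(a) $\mathfrak R_T\le C\sqrt T\log^3(2T)$ for all $T$.

(b) The geometry is $(C\log^3d)$-regular.

(c) Let $\pi\in(0,1]$, and let $\nu$ be any fixed distribution on examples, possibly from a larger domain. Suppose that an $(\varepsilon,\delta)$-DP algorithm receives $n$ examples from $\pi\mathbf P+(1-\pi)\nu$ and outputs $h$. If
$$\pi n\varepsilon\le\frac{c\,d^{1/4}}{\log^{5/4}d}\qquad\text{and}\qquad\pi n\delta\le\frac{c}{\log^{3/2}d},$$
then $\mathbb E\,\mathrm{err}_{\mathbf P}(h)\ge1/3$.

The case $\pi=1$ is the counter-example itself. We need general $\pi$ in Section 6.

Throughout the construction $d$ is sufficiently large. Let $s=\lceil\log_2d\rceil+2$, and let $k$ be the largest even integer with $k^2s\le d$. Set
$$m=4ks,\qquad\beta=10^{-4}/\sqrt k,\qquad\lambda=8s,\qquad N=8^m.$$
Both $k$ and $m$ are $\tilde\Theta(\sqrt d)$, and $10^{-8}ks\le\beta^2d\le2\cdot10^{-8}ks$.

**Weights.** We stretch $m$ bits to $d$ bits using sparse parities.

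**Lemma 2 (Appendix A.1).** There is a map $\chi:\{\pm1\}^m\to\{\pm1\}^d$ whose coordinates are parities, such that any $k$ coordinates are independent uniform signs under a uniform input, and each input bit affects at most $d/(2k)$ coordinates.

Let $w(\xi)=\chi(\xi)/\sqrt d$, and let $\mathcal W$ be the convex hull of the unit vectors $\pm w(\xi)$.

**Features.** Draw a *pool* $g_1,\dots,g_N$ of independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal X=\{\pm g_i/(3\sqrt m)\}$. The pool is then fixed and made public.

**Distributions.** Define
$$\Lambda_\xi(g)=\prod_{a=1}^d\bigl(1+\beta\,\chi_a(\xi)\,\mathrm{sign}\,g(a)\bigr).$$
Let $Q_\xi$ give the feature $g/(3\sqrt m)$ mass proportional to $\Lambda_\xi(g)$, for $g\in\{\pm g_i\}$. For $z\in\mathbb R^m$, an example from $P_z$ is generated in three steps:

1. Draw independent signs $\xi_j$ with $\mathbb E\,\xi_j=\tanh(\lambda z_j)$.
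2. Draw $x\sim Q_\xi$ and an independent uniform sign $y$.
3. Output $(yx,y)$.

Let $\tau_z$ be the probability under $P_z$ that $w(\mathrm{sign}\,z)$ has margin below $\gamma$. Let $P'_z$ be $P_z$ conditioned on the complementary event, or any separable distribution if $\tau_z=1$. We take $\mathbf P=P'_z$ with $z\sim\mathcal N(0,I_m)$.

**Lemma 3 (Appendices A.2 to A.4).** The pool can be chosen so that it spans $\mathbb R^d$, Theorem 3(a) holds, and:

1. $|\langle w,x\rangle|\le1$ and $\|x\|_2\le\sqrt d$ on $\mathcal W\times\mathcal X$;
2. $\mathbb E_z\tau_z\le C/m$;
3. every predictor $h$ has $\Pr_z[\mathrm{err}_{P_z}(h)<0.47]\le100e^{-2k}$.

By item 3, a useful predictor places $z$ in a set of measure $e^{-\Omega(k)}$. Gaussian isoperimetry then forces the law of the output to change at speed $\Omega(\sqrt k)$ as $z$ moves. Privacy limits this speed to $\tilde O(n\varepsilon)$, which gives (c).

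Online learning is easy for a different reason. Choosing a feature from the pool takes only $O(m)$ bits. A chosen feature is therefore close, in Euclidean norm, to a fresh random one. Appendices A.5 and A.6 complete the proof of Theorem 3.

## 5 A localization algorithm with feature preprocessing

We now prove Theorem 1. Replacing $\mathcal W$ by $\mathcal W/\Gamma$ and $\ell(u,y)$ by $\ell(\Gamma u,y)/\Gamma$, we may assume $\Gamma=1$. Strong convexity at a midpoint then gives $\|w-w'\|_{\mathcal X}\le3$ on $\mathcal W$. Set
$$J=\lceil\log_2\log_2(2n)\rceil,\qquad b=\left\lfloor\frac n{J+1}\right\rfloor,\qquad\kappa=\frac{\sqrt{2\ln(1.25/\delta)}}\varepsilon,$$
$$\alpha=\max\left\{b^{-1/2},\ \bigl(\kappa^2\sqrt d/b^2\bigr)^{1/3}\right\},\qquad\theta=\frac\kappa{\alpha b}.$$
If $b=0$ or $\alpha>1$, any fixed point of $\mathcal W$ satisfies the theorem. Otherwise we run Algorithm 1.

> **Algorithm 1: Whitening and localization**
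>
> 1. **Feature preprocessing.** Choose a distribution $\mu$ on $\mathcal X$ that maximizes $\det\Sigma$, where $\Sigma=\mathbb E_\mu xx^\top$. Change coordinates by $x\mapsto\Sigma^{-1/2}x$ and $w\mapsto\Sigma^{1/2}w$.
> 2. Take disjoint batches $S_0,\dots,S_J$ of size $b$. Fix any $u_0\in\mathcal W$ and set $r_0=3$.
> 3. For $j=0,\dots,J$:
>    - **Minimization.** Compute
>    $$w_j=\arg\min_{w\in\mathcal W}\ \frac1b\sum_{(x,y)\in S_j}\ell(\langle w,x\rangle,y)+\alpha\Psi(w)+\frac{\alpha}{2r_j^2}\|w-u_j\|_2^2.$$
>    - **Perturbation.** Set $v_j=w_j+\theta r_j\zeta_j$ with $\zeta_j\sim\mathcal N(0,I_d)$.
>    - **Projection.** Let $u_{j+1}$ be the Euclidean projection of $v_j$ onto $\mathcal W$, and set $r_{j+1}=\sqrt{2\theta r_j}$.
> 4. **Return** the unprojected vector $v_J$, which is $\Sigma^{-1/2}v_J$ in the original coordinates.

**Feature preprocessing.** The first step uses only the public set $\mathcal X$, so it has no privacy cost. It controls the length of the features and the Gaussian width of the weights at the same time.

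**Lemma 4.** In the new coordinates, $\|x\|_2\le\sqrt d$ on $\mathcal X$, the Euclidean diameter of $\mathcal W$ is at most $3$, and $\mathbb E\max_{w\in\mathcal W}\langle w,\zeta\rangle\le2$ for $\zeta\sim\mathcal N(0,I_d)$.

*Proof.* Kiefer & Wolfowitz (1960) show that a determinant-maximizing $\mu$ satisfies $x^\top\Sigma^{-1}x\le d$ on $\mathcal X$. This is the first claim. In the new coordinates $\mathbb E_\mu xx^\top=I$, so $\|\cdot\|_2\le\|\cdot\|_{\mathcal X}$. This gives the second.

Let $\Psi^*(v)=\max_{w\in\mathcal W}(\langle w,v\rangle-\Psi(w))$. For $x\in\mathcal X$, strong convexity of $\Psi$ gives
$$\tfrac12\bigl(\Psi^*(v+\eta x)+\Psi^*(v-\eta x)\bigr)\le\Psi^*(v)+\eta^2/2.$$
Let $V=T^{-1/2}\sum_{t\le T}\sigma_tx_t$ with independent $x_t\sim\mu$. Since $\Psi^*(0)\le0$, we get $\mathbb E\Psi^*(V)\le1/2$, and so $\mathbb E\max_w\langle w,V\rangle\le3/2$. Now let $T\to\infty$ and apply the central limit theorem. The expectations converge because $\mathbb E\|V\|_2^2=d$. ∎

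**Minimization.** The two regularizers work together. The function $\Psi$ absorbs the influence of one example, so the Euclidean sensitivity does not involve $\|x\|_2$.

**Lemma 5.** Fix $u_j$, and let $\Delta$ be the change in $w_j$ when one example of $S_j$ is replaced. Then $\|\Delta\|_{\mathcal X}\le2/(\alpha b)$ and $\|\Delta\|_2\le r_j/(\alpha b)$.

*Proof.* Add the strong convexity inequalities of the two objectives at their minimizers. This gives
$$\alpha\|\Delta\|_{\mathcal X}^2+\frac\alpha{r_j^2}\|\Delta\|_2^2\le\frac2b\|\Delta\|_{\mathcal X}.$$
The first bound is immediate. The second follows from $2a/b-\alpha a^2\le1/(\alpha b^2)$, which holds for all real $a$. ∎

**Perturbation.** The noise level $\theta r_j$ is $\kappa$ times this sensitivity. Given $u_j$, the release of $v_j$ is therefore $(\varepsilon,\delta)$-DP in $S_j$ by the Gaussian mechanism (Dwork & Roth, 2014). The batches are disjoint, and later rounds depend on $S_j$ only through $v_j$. Hence the whole algorithm is $(\varepsilon,\delta)$-DP.

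**Projection.** Projecting removes most of the noise, which allows a smaller radius and less noise in the next round.

**Lemma 6.** For every $j$, $\mathbb E\|u_{j+1}-w_j\|_2^2\le r_{j+1}^2$. Moreover, $r_J\le4\theta$.

*Proof.* The optimality condition for the projection gives
$$\|u_{j+1}-w_j\|_2^2\le\theta r_j\langle\zeta_j,u_{j+1}-w_j\rangle.$$
Since $\zeta_j$ is independent of $w_j$, Lemma 4 bounds the expectation by $2\theta r_j=r_{j+1}^2$. Solving the recursion gives $r_j=2\theta\,(3/(2\theta))^{2^{-j}}$. As $\theta\ge1/n$, the choice of $J$ gives $r_J\le4\theta$. ∎

**Proof of Theorem 1.** Let $w_{-1}$ minimize $L$ over $\mathcal W$. By Lemma 5, $w_j$ is uniformly stable with parameter $2/(\alpha b)$. Its expected risk therefore exceeds its expected empirical risk by at most that amount (Bousquet & Elisseeff, 2002).

Compare the objective at $w_j$ with its value at $w_{j-1}$, which is independent of $S_j$. Using Lemma 6, or Lemma 4 when $j=0$, we get
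$$\mathbb EL(w_j)-\mathbb EL(w_{j-1})\le\frac2{\alpha b}+\alpha+\frac\alpha{2r_j^2}\,\mathbb E\|w_{j-1}-u_j\|_2^2\le\frac72\alpha.$$
For each $x\in\mathcal X$, the last perturbation changes the prediction by
$$\mathbb E|\langle v_J-w_J,x\rangle|\le\theta r_J\sqrt d\le4\theta^2\sqrt d\le4\alpha.$$
The excess risk is thus at most $(\frac72(J+1)+4)\alpha$. Substituting $b\ge n/(2J+2)$ proves the theorem. ∎

A single round would leave a prediction error of order $\theta\sqrt d$. Localization turns this into $\theta^2\sqrt d$, which is the source of the fourth root.

## 6 Lower bound

We prove Theorem 2 by placing several copies of the counter-example side by side.

**Proof of Theorem 2.** Fix an integer $1\le q\le d/d_*$ and a number $\phi\in(0,1]$. Let $(\mathcal X_0,\mathcal W_0)$ be the geometry of Theorem 3 in dimension $d_0=\lfloor d/q\rfloor$. It is $\Gamma_0$-regular for $\Gamma_0=C\log^3d$, with some regularizer $\Psi_0$.

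Let $\mathcal X\subset(\mathbb R^{d_0})^q$ consist of the origin and one copy of $\mathcal X_0$ in each block. Let $\mathcal W=\rho\mathcal W_0^q$, where $\rho=1/(\sqrt q\,\Gamma_0)$. The regularizer $\rho^2\sum_i\Psi_0(w^{(i)}/\rho)$ shows that this geometry is $1$-regular. We use the loss $\max\{0,\rho\gamma-yu\}$.

Draw independent copies $\mathbf P_1,\dots,\mathbf P_q$ of $\mathbf P$, one per block. An example comes from $\mathbf P_i$ with probability $\phi/q$. With the remaining probability it is the origin with a uniform label.

Some $w\in\mathcal W$ has zero loss on every block, and no predictor beats the value $0$ at the origin. The excess risk is therefore at least $\rho\gamma(\phi/q)\sum_i\mathbb E\,\mathrm{err}_{\mathbf P_i}(h)$. Apply Theorem 3(c) to each block with $\pi=\phi/q$, conditioning on the distributions of the other blocks. Its hypotheses hold if we take
$$\phi=\min\left\{1,\ \frac{c\,q^{3/4}d^{1/4}}{n\varepsilon\log^{5/4}d}\right\}.$$
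The excess risk is then at least $\phi\rho\gamma/3\ge c\phi/(\sqrt q\log^3d)$.

Let $q_1=\lceil((n\varepsilon)^4/d)^{1/3}\rceil$. There are two cases.

- If $q_1\le d/d_*$, take $q=q_1$. Then $\phi\ge c/\log^{5/4}d$ and $q^{-1/2}\ge c\min\{1,(\sqrt d/(n\varepsilon)^2)^{1/3}\}$.
- Otherwise $n\varepsilon\ge cd$, and we take $q=\lfloor d/d_*\rfloor$. Then $\phi/\sqrt q\ge c\sqrt d/(n\varepsilon\log^{5/4}d)$.

In both cases the claimed bound holds on average over the random distribution, and hence for some distribution. ∎

## 7 Discussion

No preprocessing makes private linear classification dimension-free in every geometry. A fixed linear preprocessing followed by localization does reduce the cost from $\sqrt d$ to $d^{1/4}$, and this is optimal.

Our rate is a worst case over geometries, and particular ones, such as the Euclidean and $\ell_1$ cases, are easier. Finding the rate of each individual geometry remains open. We also assume that the feature set is public, and we make no claim about running time beyond the reduction to an optimal design and $O(\log\log n)$ convex programs. The constants and logarithmic factors have not been optimized.

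## A Proof of Theorem 3

Write $\|v\|_{\mathcal W}=\max_\xi|\langle w(\xi),v\rangle|$, and note that $\|v\|_{\mathcal W}\le\|v\|_2$. Appendices A.2 and A.4 impose conditions on the pool. Two of them hold with probability at least $0.9$ each, and the others with probability $1-o(1)$. Hence some pool satisfies them all.

### A.1 Proof of Lemma 2

Split the $m$ input bits into $s$ blocks of size $4k$. For each $a\in[d]$ independently, let $\chi_a$ be the product of one uniformly chosen bit from each block.

A product of $j\le k$ distinct coordinates is constant only if, in every block, their choices can be matched into equal pairs. In one block this has probability at most $(j/4k)^{j/2}\le2^{-j}$. The probability that some such product is constant is therefore at most $\sum_{j\ge1}d^j2^{-js}\le1/3$. If none is constant, the coordinates are $k$-wise independent and uniform.

Each input bit is used $\mathrm{Bin}(d,1/(4k))$ times. By the Chernoff bound, the probability that some bit is used more than $d/(2k)$ times is at most $me^{-d/(12k)}=o(1)$. ∎

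### A.2 Basic properties of the pool

**Norms.** The pool spans $\mathbb R^d$ almost surely. Each $\langle w(\xi),g_i\rangle$ is standard Gaussian, so all of them have absolute value at most $3\sqrt m$, except with probability $2\cdot16^me^{-9m/2}=o(1)$. Gaussian concentration also gives $\|g_i\|_2\le3\sqrt{md}$ for all $i$ with probability $1-o(1)$. This proves Lemma 3(1).

**Empirical moments.** The function $\Lambda_\xi$ is a probability density with respect to Gaussian measure, and
$$\mathbb E\Lambda_\xi^4\le(1+7\beta^2)^d\le1.1^m.$$
Let $Z_\xi$ be its average over the $2N$ points $\pm g_i$, and let $\Lambda^{\rm o}_\xi(g)=\frac12(\Lambda_\xi(g)-\Lambda_\xi(-g))$. Define $2^m\times2^m$ matrices by
$$K_{\xi\xi'}=\mathbb E\,\Lambda^{\rm o}_\xi\Lambda^{\rm o}_{\xi'},\qquad\widehat K_{\xi\xi'}=\frac1N\sum_i\Lambda^{\rm o}_\xi(g_i)\Lambda^{\rm o}_{\xi'}(g_i).$$
Both $\sum_\xi\mathbb E(Z_\xi-1)^2$ and $\mathbb E\|\widehat K-K\|_F^2$ are at most $4^m\cdot1.1^m/N=o(1)$. So with probability $1-o(1)$,
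$$Z_\xi\ge4/5\ \text{ for all }\xi,\qquad\widehat K\preceq K+10^{-4}I.\tag{1}$$

**Margin.** Draw $z$ and then $\xi$, and put $\xi^0=\mathrm{sign}\,z$. The coordinates of $\xi$ differ from those of $\xi^0$ independently, each with probability at most $\mathbb Ee^{-2\lambda|z_j|}\le1/(2\lambda)$. Thus at most $m/\lambda=k/2$ coordinates differ, except with probability $e^{-k/12}$. In that case Lemma 2 gives $\langle\chi(\xi),\chi(\xi^0)\rangle\ge d/2$.

For such a pair, let $g$ have density $\Lambda_\xi$ with respect to Gaussian measure. Then $\langle w(\xi^0),g\rangle$ has mean at least $\frac12\sqrt{2/\pi}\,\beta\sqrt d\ge0.39\beta\sqrt d$ and variance at most $1$. By Chebyshev's inequality, it falls below $\beta\sqrt d/4$ with probability $O(1/m)$.

That probability equals the expectation, over the pool, of $Z_\xi$ times the $Q_\xi$-probability of the same event. Average over $(z,\xi)$ and apply Markov's inequality with failure probability $0.1$. Since $\beta\sqrt d/(12\sqrt m)\ge\gamma$, this and (1) prove Lemma 3(2).

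### A.3 Each predictor fits few targets

For $f:\{\pm1\}^d\to\mathbb R$, let $T_\beta f(u)=\sum_{A\subseteq[d]}\beta^{|A|}\hat f(A)\prod_{a\in A}u_a$.

**Lemma 7.** If $\mathbb Ef=0$, $\mathbb Ef^2\le1$ and $\xi$ is uniform, then $\Pr[|T_\beta f(\chi(\xi))|>0.03]\le e^{-2k}$.

*Proof.* Let $f_j$ be the degree-$j$ part of $f$. For $1\le j\le k/2$, let $p$ be the largest even integer with $pj\le k$. Then $pj\ge k/2$. By $k$-wise independence, $f_j(\chi(\xi))$ has the same $p$-th moment as $f_j$ on the uniform cube.

The hypercontractive inequality $\|f_j\|_p\le(p-1)^{j/2}\|f_j\|_2$ (O'Donnell, 2014, Chapter 9) gives $\|\beta^jf_j(\chi(\xi))\|_p\le10^{-4j}$. Hence
$$\Pr\bigl[|\beta^jf_j(\chi(\xi))|>100^{-j}\bigr]\le100^{-jp}\le10^{-k}.$$

Let $R(\xi)$ be the contribution of the sets with $|A|>k/2$. Group these sets according to the parity $\prod_{a\in A}\chi_a(\xi)$ that they define. By Parseval's identity and the Cauchy–Schwarz inequality,
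$$\mathbb ER^2\le\max_{\text{groups }\mathcal G}\ \sum_{A\in\mathcal G}\beta^{2|A|}.$$
Two sets in one group have a symmetric difference of size greater than $k$. They therefore remain distinct after any $k/2$ elements are deleted from each. It follows that
$$\mathbb ER^2\le\beta^k(1+\beta^2)^d\le k^{-k/2}e^{2\cdot10^{-8}ks}\le k^{-k/4}.$$
So $|T_\beta f(\chi(\xi))|\le1/99+1/100$, except with probability $k10^{-k}+10^4k^{-k/4}\le e^{-2k}$. ∎

**Proof of Lemma 3(3).** We may assume that $h$ takes values $\pm1$. Let $a(\xi)=\mathbb E_{x\sim Q_\xi}\frac12(h(x)-h(-x))$, so that
$$1-2\,\mathrm{err}_{P_z}(h)=\mathbb E[a(\xi)\mid z].$$
We have $Z_\xi a(\xi)=\frac1N\sum_ih_i\Lambda^{\rm o}_\xi(g_i)$ for some numbers $|h_i|\le1$. By Cauchy–Schwarz and (1), every vector $\omega$ satisfies
$$\sum_\xi\omega_\xi Z_\xi a(\xi)\le\sqrt{\omega^\top\widehat K\omega}\le\sqrt{\omega^\top K\omega}+0.01\|\omega\|_2.$$
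Now $\sqrt{\omega^\top K\omega}$ is the support function of the compact convex set
$$\bigl\{(T_\beta f(\chi(\xi)))_\xi:\ f\text{ odd},\ \mathbb Ef^2\le1\bigr\}.$$
So the vector $(Z_\xi a(\xi))_\xi$ lies within Euclidean distance $0.01$ of this set. By Lemma 7 and (1), $|a(\xi)|\le0.05$ for all but an $e^{-2k}$ fraction of the $\xi$.

If $\mathrm{err}_{P_z}(h)<0.47$, these exceptional $\xi$ have conditional probability more than $0.01$ given $z$. Since $\xi$ is marginally uniform, Markov's inequality finishes the proof. ∎

### A.4 Proof of Theorem 3(a)

We use the transportation inequality of Talagrand (1996), in the triangular form that his coordinate-by-coordinate proof gives. Suppose that $(X_1,\dots,X_M)$ has relative entropy $H$ with respect to $M$ independent standard Gaussian vectors. Then there are independent standard Gaussian vectors $G_i$, each a function of $X_1,\dots,X_i$, with $\sum_i\mathbb E\|X_i-G_i\|_2^2\le2H$.

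Fix $T$, and for each pool fix an optimal strategy in the definition of $\mathfrak R_T$. Signs can be absorbed into $\sigma_t$, so we may assume that the strategy plays the vectors $g_i/(3\sqrt m)$. Say that a round has *level* $l$ if it is the $u$-th use of its vector, where $2^l\le u<2^{l+1}$. There are at most $\log_2(2T)$ levels.

Fix a level $l$. At most $M=\min\{N,\lfloor T/2^l\rfloor\}$ pool vectors reach it. List them in the order in which they do so. Pad the list with other pool vectors to obtain $X_1,\dots,X_M$, with distinct indices.

A union bound over index sequences shows that, over the random pool and signs, this list has density at most $N^M$ with respect to independent Gaussians. Hence
$$\sum_i\mathbb E\|X_i-G_i\|_2^2\le2M\ln N.$$
If round $t$ has level $l$ and uses $X_{i(t)}$, then $X_1,\dots,X_{i(t)}$ are determined by the pool and the earlier signs. So is $G_{i(t)}$. All sums over $t$ below are over rounds of level $l$. We split their contribution into three parts.

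**The coupling error.** Each vector is used at most $2^l$ times at this level. By orthogonality of martingale increments,
$$\mathbb E\Bigl\|\sum_t\sigma_t(X_{i(t)}-G_{i(t)})\Bigr\|_2^2\le2^l\cdot2M\ln N=O(mT).$$

**Small inner products.** Write $\langle w(\xi),G_i\rangle=b_i(\xi)+e_i(\xi)$, where $b_i(\xi)$ is the inner product clipped to $[-B,B]$ and $B=\sqrt{2\ln(2T)}$. Azuma's inequality and a union bound over $\xi$ give
$$\mathbb E\max_\xi\Bigl|\sum_t\sigma_tb_{i(t)}(\xi)\Bigr|=O(B\sqrt{mT}).$$

**Large inner products.** For fixed $\xi$, the norm $\|e(\xi)\|_2$ is a $1$-Lipschitz function of a standard Gaussian vector in $\mathbb R^M$. Its second moment is at most $Me^{-B^2/2}\le1$. Gaussian concentration and a union bound give $\mathbb E\max_\xi\|e(\xi)\|_2^2=O(m)$.

Let $Y_i=\sum_{t:i(t)=i}\sigma_t$, so that $\mathbb E\|Y\|_2^2\le T$. By Cauchy–Schwarz,
$$\mathbb E\max_\xi\Bigl|\sum_t\sigma_te_{i(t)}(\xi)\Bigr|\le\mathbb E\Bigl[\|Y\|_2\max_\xi\|e(\xi)\|_2\Bigr]=O(\sqrt{mT}).$$

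Sum over the levels and divide by $3\sqrt m$. This shows that the expectation of $\mathfrak R_T$ over the pool is $O(\sqrt T\log^{3/2}(2T))$. Consequently
$$\mathbb E\sum_{j\ge0}\frac{\mathfrak R_{2^j}}{2^{j/2}(j+1)^3}=O(1).$$
With probability at least $0.9$, this sum is bounded by an absolute constant. Since $\mathfrak R_T$ is nondecreasing in $T$, part (a) follows. ∎

### A.5 Proof of Theorem 3(b)

We adapt the renorming argument of Pisier (1975). Let $T_0=d^6$. By part (a), $\mathfrak R_{T_0}\le B\sqrt{T_0}$ for some $B=\Theta(\log^3d)$. Set $\eta=B/\sqrt{T_0}$ and
$$\Phi(v)=\sup\ \mathbb E\Bigl[\Bigl\|v+\eta\sum_{t\le T}\sigma_tx_t\Bigr\|_{\mathcal W}-\eta^2T\Bigr],$$
where the supremum is over strategies and bounded stopping times $T\ge0$.

Cutting time into blocks of length $T_0$ gives $\mathbb E\|\sum_{t\le T}\sigma_tx_t\|_{\mathcal W}\le(1+\mathbb ET/T_0)\mathfrak R_{T_0}$. Hence
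$$\|v\|_{\mathcal W}\le\Phi(v)\le\|v\|_{\mathcal W}+B^2.$$
The function $\Phi$ is convex and $1$-Lipschitz in the Euclidean norm. Considering strategies that begin with a given $x\in\mathcal X$ shows that
$$\Phi(v+\eta x)+\Phi(v-\eta x)-2\Phi(v)\le2\eta^2.\tag{2}$$

Let $\widetilde\Phi(v)=\mathbb E\Phi(v+\zeta/\sqrt d)$ with $\zeta\sim\mathcal N(0,I_d)$. This function is smooth and convex and satisfies (2). It lies between $\|v\|_{\mathcal W}$ and $\|v\|_{\mathcal W}+B^2+1$.

Gaussian integration by parts bounds its third derivative along $x\in\mathcal X$ by $2d\|x\|_2^3\le2d^{5/2}$. Since $\eta d^{5/2}=o(1)$, inequality (2) and Taylor's theorem give $x^\top\nabla^2\widetilde\Phi(v)\,x\le3$. The Hessian is positive semidefinite, so this bound extends to the convex hull of $\mathcal X$.

Thus $\widetilde\Phi$ is $3$-smooth in the norm dual to $\|\cdot\|_{\mathcal X}$, and its conjugate $\widetilde\Phi^*$ is $\frac13$-strongly convex in $\|\cdot\|_{\mathcal X}$. By the two-sided bound on $\widetilde\Phi$, the conjugate has domain $\mathcal W$ and takes values in $[-B^2-1,0]$ there. Take $\Psi=3(\widetilde\Phi^*+B^2+1)$. ∎

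### A.6 Proof of Theorem 3(c)

First run the algorithm on $\pi P_z+(1-\pi)\nu$. Let $H$ be the sign of its output on $\mathcal X$, which has finitely many possible values. Put $p_h(z)=\Pr[H=h\mid z]$.

**Privacy bounds the gradient.** Attach to example $i$ a latent variable $\xi^i$, with $\xi^i=\bot$ if the example comes from $\nu$. Given the latent variables, the examples are independent and their laws do not depend on $z$. So the randomized map from $(\xi^1,\dots,\xi^n)$ to $H$ is $(\varepsilon,\delta)$-DP.

The gradient in $z$ of the log-probability of a latent value is
$$\psi(\xi)=\lambda(\xi-\tanh(\lambda z)),\qquad\psi(\bot)=0.$$
Given $\xi\ne\bot$, this vector has mean zero, covariance at most $\lambda^2I$, and norm at most $2\lambda\sqrt m$. Fix $z$, and let $u_h$ be a unit vector in the direction of $\nabla p_h(z)$. Then
$$\sum_h\|\nabla p_h(z)\|_2=\sum_{i=1}^n\mathbb E\langle u_H,\psi(\xi^i)\rangle.$$

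Condition on $\xi^i\ne\bot$, an event of probability $\pi$. Let $H'$ be the output when $\xi^i$ is replaced by $\bot$. Applying privacy to the positive and negative parts of the inner product gives
$$\mathbb E\langle u_H,\psi(\xi^i)\rangle\le\mathbb E\langle u_{H'},\psi(\xi^i)\rangle+(e^\varepsilon-1)\,\mathbb E|\langle u_{H'},\psi(\xi^i)\rangle|+4\delta\lambda\sqrt m.$$
Since $H'$ is independent of $\xi^i$, the first term is zero and the second is at most $2\varepsilon\lambda$. Therefore
$$\sum_h\|\nabla p_h(z)\|_2\le\pi n\lambda\,(2\varepsilon+4\delta\sqrt m).\tag{3}$$

**Accuracy requires a large gradient.** Let $\mathcal I$ be the Gaussian isoperimetric function, that is, the normal density evaluated at the normal quantile. It is concave and vanishes at $0$ and $1$. Gaussian isoperimetry (Borell, 1975) and the co-area formula give, for smooth $p:\mathbb R^m\to[0,1]$,
$$\mathbb E\|\nabla p(z)\|_2\ge\int_0^1\mathcal I\bigl(\Pr[p(z)>u]\bigr)\,du.$$
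Let $b=\Pr[\mathcal N(0,1)>\sqrt k]$, so that $b/\mathcal I(b)\le k^{-1/2}$. Concavity, applied separately for $a\le b$ and $a\ge b$, gives
$$\min\{a,b\}\le ab+k^{-1/2}\,\mathcal I(a)\qquad(0\le a\le1).$$

By Lemma 3(3), the set $E_h=\{z:\mathrm{err}_{P_z}(h)<0.47\}$ has measure at most $b$. Integrating over the level sets of $p_h$, we obtain
$$\mathbb E[p_h(z)\mathbf 1_{E_h}(z)]\le b\,\mathbb Ep_h(z)+k^{-1/2}\,\mathbb E\|\nabla p_h(z)\|_2.$$
Sum over $h$ and use (3):
$$\Pr[z\in E_H]\le b+\frac{16\pi n\varepsilon s}{\sqrt k}+64\pi n\delta s^{3/2}.$$
Since $\sqrt k\ge(d/2s)^{1/4}$, the hypotheses make this at most $0.01$ when $c$ is small enough. Thus $\mathbb E\,\mathrm{err}_{P_z}(H)\ge0.46$.

**Passing to the separable distribution.** The distributions $P_z$ and $P'_z$ are within $\tau_z$ in total variation. Replace one by the other, one example at a time. Each replacement changes the example with probability at most $\pi\tau_z$. By privacy, such a change moves the law of the output by at most $2\varepsilon+\delta$.

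Training and testing with $P'_z$ therefore changes the expected error by at most
$$\bigl(1+\pi n(2\varepsilon+\delta)\bigr)\,\mathbb E\tau_z=O(d^{1/4}/m)=o(1).$$
The expected error remains at least $1/3$. ∎

## B Proof of Corollary 1

Take as domain the disjoint union of the feature sets of Theorem 3 over all $d\ge d_*$. Let $\mathcal F_0$ consist of the functions that equal $\langle w,\cdot\rangle$ on one of these sets, for some $w$ in the corresponding weight set, and vanish elsewhere.

If the functions of a single dimension $\alpha$-shatter a tree of depth $T$, then $\alpha T/2\le\mathfrak R_T$. Theorem 3(a) gives $T=\tilde O(\alpha^{-2})$, uniformly in $d$. At the root of any tree shattered by $\mathcal F_0$, one of the two branches excludes the value $0$. All functions on that branch belong to a single dimension. Hence $\mathrm{sfat}_\alpha(\mathcal F_0)=\tilde O(\alpha^{-2})$.

Let $\mathcal F$ consist of the functions $f/\gamma$ clipped to $[-1,1]$, for $f\in\mathcal F_0$. Then $\mathrm{sfat}_\alpha(\mathcal F)\le\mathrm{sfat}_{\gamma\alpha}(\mathcal F_0)$. For the partial class, associate with $f\in\mathcal F_0$ the concept that equals $\mathrm{sign}\,f$ where $|f|\ge\gamma$ and is undefined elsewhere. Its Littlestone dimension is at most $\mathrm{sfat}_{2\gamma}(\mathcal F_0)$, which is finite.

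Both classes realize every distribution that is separable with margin $\gamma$. Given $n$, apply Theorem 3(c) with $\pi=1$ and $d=\lceil Cn^5\rceil$. Some such distribution has expected classification error at least $1/3$. A prediction with the wrong sign has absolute loss at least $1$, which proves the claim for regression as well. ∎
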